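# Circuit Lower Bounds Need Not Yield Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortnow and Klivans proved that an efficient learning algorithm for a circuit class yields a lower bound against that class. We show that the converse fails for a class of neural networks with one hidden layer, provided two problems about quasi-cyclic codes are hard. The networks have threshold hidden gates and a parity output gate, and they read an $n$-bit input as $d$ categorical attributes. We prove that they compute functions that are pseudorandom even to a distinguisher holding the entire truth table. Polynomial hardness of the two problems gives networks with $2^{\epsilon n}$ gates, and a stronger hardness assumption gives $n^{O(d)}$ gates.

By recent work of Tomar, the same networks need $2^{n/50}$ gates to compute set disjointness. We thus obtain a class that has explicit exponential lower bounds but no natural proofs. It cannot be learned under the uniform distribution in time $2^{O(n)}$, even by a learner that queries half of all inputs.

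We also show that parities of ordinary Boolean halfspaces are hard to learn with membership queries under a product distribution. From sparse LPN, with no ring structure, we construct pseudorandom matrices that have depth-two linear circuits of nearly linear size.

## 1 Introduction

Learning algorithms and circuit lower bounds tend to be found for the same classes of circuits. Two bodies of work explain why.

In one direction, Fortnow and Klivans [1] showed that learning a class $C$ efficiently produces a function in $\mathsf{EXP}^{\mathsf{NP}}$ or $\mathsf{BPEXP}$ that lies outside $C$. Their theorem has been strengthened several times [2; 3]. Oliveira and Santhanam [4] showed that even a learner slightly faster than brute force suffices.

In the other direction, lower bound proofs have repeatedly been turned into learning algorithms, beginning with Linial, Mansour and Nisan [5]. Carmosino et al. [6] proved that for sufficiently rich classes, every lower bound that is *natural* in the sense of Razborov and Rudich [7] gives a learner with membership queries under the uniform distribution.

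Do the two directions amount to an equivalence? Known hardness results do not settle this. Depth-two majority circuits are hard to learn under some distributions [8; 9], and $\mathsf{AC}^0$ is hard to learn in polynomial time [10]. But both classes have natural proofs, so their truth tables can be told apart from random ones. Williams's lower bound against $\mathsf{ACC}^0$ [11] may well have no natural counterpart. There, however, the hard function lies in $\mathsf{NEXP}$, and the evidence comes from candidate pseudorandom functions whose security is itself conjectured [12].

### 1.1 Reducing Decoding Problems to Learning Neural Networks

We construct pseudorandom functions inside a class of depth-two networks, at a size far *below* the known lower bounds for that class.

Split an $n$-bit input into $d$ equal blocks $x_0,\ldots,x_{d-1}$, which we call attributes. A hidden gate assigns a weight to every value of every attribute, and tests whether
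$$\alpha_0(x_0)+\cdots+\alpha_{d-1}(x_{d-1})\ \ge\ \theta .$$
This is an ordinary threshold gate applied to the one-hot encoding of the attributes. A *parity network* is an exclusive-or of such gates.

Our assumptions concern two problems from code-based cryptography: detecting a sparse generator of a quasi-cyclic code, and decoding a random quasi-cyclic code from few errors. Assumption P says that these problems are hard for polynomial-size circuits. Assumption E says that their hardness is exponential in a power of the Hamming weight involved. Section 2.2 states both precisely.

**Theorem 1.** *Under Assumption P, for all constants $d\ge2$ and $\epsilon>0$, there is a pseudorandom distribution of parity networks with at most $2^{\epsilon n}$ gates. Under Assumption E, for every $d=d(n)\ge 2$, there is one with $n^{O(d)}$ gates. In both cases the weights are $O(n)$-bit integers.*

Here pseudorandom means that circuits of size $2^{O(n)}$ cannot distinguish the whole truth table from a random one. Comparing Theorem 1 with known lower bounds gives our main conclusion.

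**Theorem 2.** *Let $C$ be either of the following classes.*

- *(a) Under Assumption P: parity networks of description length at most $2^{\epsilon n}$, where $0<\epsilon\le 1/50$ and $d\ge 4/\epsilon$ is an even constant.*
- *(b) Under Assumption E: parity networks of description length at most $2^{c\sqrt n\log n}$, where $d=\sqrt n$ is even and $c$ is a large constant.*

*Then set disjointness is not in $C$. Nevertheless:*

1. *No natural property is useful against $C$.*
2. *No $2^{O(n)}$-time algorithm learns $C$ to error $1/8$ under the uniform distribution with $2^{n-1}$ membership queries.*
3. *No $2^{O(n)}$-time algorithm learns $C$ exactly with $2^n/(2n+2)$ membership and equivalence queries.*

The lower bound for disjointness is not ours. It follows from a theorem of Tomar [13], which relies on preprints of OpenAI, principally [14]. For class (b) we also derive a lower bound for a function in $\mathsf{E}^{\mathsf{NP}}$ from the rigid matrices of Bhangale et al. [15]. So under Assumption E, the failure of the converse does not depend on those preprints.

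The construction also applies to ordinary threshold gates on Boolean variables.

**Theorem 3.** *Under Assumption P, parities of Boolean halfspaces are not PAC learnable in polynomial time with membership queries, even under a known product distribution. Nor are they exactly learnable in polynomial time from membership and equivalence queries.*

Large weights are essential here. With polynomially bounded weights, a parity of halfspaces is a small multiplicity automaton and is exactly learnable in polynomial time [16]. The output gate matters too: an unweighted majority of threshold gates has natural lower bounds [17], so it cannot be pseudorandom.

For two attributes we can dispense with quasi-cyclic structure, and we obtain a statement about algebraic circuits.

**Theorem 4.** *Under the sparse LPN analogue of Assumption P, for every $\epsilon>0$ there are pseudorandom $B\times B$ matrices over $\mathbb F_2$ that have depth-two linear circuits with $B^{1+\epsilon}$ wires. Under the analogue of Assumption E, $B(\log B)^{O(1)}$ wires suffice.*

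Tomar's bound for depth-two linear circuits is $B^{1+\Omega(1)}$, so under these assumptions it cannot be made natural.

Our results have two limitations besides being conditional. The output gate is a parity, so we do not decide whether thresholds of thresholds, the networks considered in [1], can be learned with queries under the uniform distribution. Also, for gates that are linear in the individual input bits, we prove hardness under a biased product distribution and not under the uniform one.

### 1.2 Our Approach

A noisy random codeword is pseudorandom, but it has a long description. A small code needs dense noise, while sparse noise needs a large code. We get around this by adding up sparse terms at $O(n)$ different scales. Term $k$ hashes the input into a cyclic group whose order grows like $3^k$, and tests whether the hash is zero. Only term $0$, whose group is small, has dense random coefficients.

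The proof moves up through the scales. Once term $k-1$ has dense random coefficients, it conceals a random codeword for which term $k$ is the noise. Hardness of decoding then lets us give term $k$ dense random coefficients as well. At the last scale the hash is injective, and the function is exactly uniform.

To make this work for $d$ attributes, each term is a product of $d$ sparse ring elements, one looked up from each attribute. Such a product expands into few tests of the form "a sum of $d$ table entries is zero," and threshold gates can perform these tests. Consecutive terms share factors in a sliding window, so each attribute in turn is rehashed into a larger group. The sharing causes a difficulty: the sparse generator of the code used at step $k$ also occurs in earlier terms. But by then those terms have dense coefficients, which hide the generator up to a unit of the ring. This is where we use the first of our two problems.

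Several ingredients come from earlier work. Products of short ring elements, analyzed by a hybrid argument, underlie the pseudorandom functions of Banerjee, Peikert and Rosen [18]. A parity of tests of geometrically decreasing density is the weak pseudorandom function of Boyle et al. [19], who introduced a new assumption to express its security. Vaikuntanathan and Zamir [20] and Braverman and Newman [21] apply LPN recursively to obtain pseudorandom matrices with small linear circuits, whose depth grows with the recursion. That LPN obstructs natural proofs of matrix rigidity is noted, for example, in [22]. What we add is the sliding-window construction and its reduction, which keep the depth at two for any number of attributes.

### 1.3 Outline

Section 2 gives definitions, assumptions and the lower bounds that we cite. Section 3 proves Theorem 1. Section 4 derives Theorems 2 and 3. Section 5 treats linear circuits.

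## 2 Preliminaries

We use Valiant's PAC model [23] and Angluin's exact model [24]. A *membership query* returns the value of the target at a chosen point. An *equivalence query* either confirms a hypothesis or returns a point where it is wrong. Hypotheses are arbitrary Boolean circuits. Learners may be randomized, and need only succeed with probability $1/2$. Logarithms are to base two.

### 2.1 Networks and Pseudorandomness

Throughout, $n=bd$, $B=2^b$ and $N=2^n=B^d$. We identify $\{0,1\}^n$ with $[B]^d$, where $[B]=\{0,\ldots,B-1\}$. **Subscripts of $x$ are read modulo $d$.**

Threshold gates and parity networks were defined in Section 1.1. The size of a network is its number of threshold gates. For integer weights, its *description length* is the number of bits needed to list all weights and thresholds. An *exact gate* tests whether $\sum_j\alpha_j(x_j)=\theta$. With integer weights, it is the exclusive-or of two threshold gates, with thresholds $\theta$ and $\theta+1$.

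The *advantage* of a circuit between two distributions is the absolute difference of its acceptance probabilities. A sequence of distributions on functions $\{0,1\}^n\to\{0,1\}$ is *pseudorandom* if, for every $c$ and all large $n$, circuits of size $N^c$ have advantage at most $N^{-c}$ between the truth table and a uniform string.

A *natural property* is a set of truth tables that has density at least $N^{-O(1)}$ and is recognized by circuits of size $N^{O(1)}$. It is *useful* against $C$ if it is disjoint from $C$ for infinitely many of the lengths $n$ under consideration.

### 2.2 Quasi-Cyclic Codes

For $M$ a power of $3$, let $R(M)=\mathbb F_2[X]/(X^M-1)$. Let $\chi_{M,t}$ be the distribution of
$$c_1X^{w_1}+\cdots+c_tX^{w_t},$$
where the $c_i\in\mathbb F_2$ and $w_i\in\mathbb Z_M$ are uniform and independent. In the following two problems, all random choices are independent.

1. (*Sparse generator.*) Distinguish $(u s_y)_{y\in[B]}$ from a uniform element of $R(M)^B$. Here $u$ is a uniform unit of $R(M)$ and $s_y\sim\chi_{M,t}$.
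2. (*Decoding.*) Distinguish $(h_y,\ a h_y+e_y)_{y\in[B]}$ from a uniform element of $R(M)^{2B}$. Here $a$ and the $h_y$ are uniform in $R(M)$ and $e_y\sim\chi_{M,t}$.

We call $(M,t)$ *$T$-hard* if, for every $B\le T$, circuits of size $T$ have advantage at most $1/T$ in both problems.

**Assumption P.** *For all constants $0<\delta<1/2$ and $c$, the pair $(M,\lceil M^\delta\rceil)$ is $M^c$-hard for all large $M$.*

**Assumption E.** *There is a constant $\eta>0$ such that, for all large $t$, the pair $(M,t)$ is $2^{t^\eta}$-hard whenever $t^2\le M\le 2^{t^\eta}$.*

Assumption E implies Assumption P.

With $B=2$, $M$ prime and $t$ about $\sqrt M$, these are essentially the two problems behind the QC-MDPC and BIKE cryptosystems [25; 26]. The second problem is ring-LPN [27], which is used in [28] with very low weight and over rings in which the modulus has sparse factors. We need many samples, low weight and composite $M$ together, so our assumptions are not literally those of any of these papers.

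We know of no attack on these parameters. Information-set decoding takes time exponential in $t$. One can also reduce an instance modulo $X^{M'}-1$ for a divisor $M'$ of $M$. This gives the same problem with the same $t$, and $\chi_{M',t}$ is statistically close to uniform once $M'$ is small enough for exhaustive search. Nothing in our proofs depends on the choice of the base $3$.

### 2.3 Known Lower Bounds

A *depth-two linear circuit* for a matrix over $\mathbb F_2$ is a decomposition of the matrix as $\sum_i U_iV_i^{\mathsf T}$, with $U_i,V_i$ vectors. Its number of *wires* is the total number of nonzero entries in these vectors. The $2^k\times2^k$ disjointness matrix has a $1$ at each pair of disjoint subsets of a $k$-element set.

**Theorem 5.** ([13, Theorem C]) *Let $\gamma=(\sqrt{10}-3)/4>0.0405$. If the $L\times L$ disjointness matrix has a depth-two linear circuit with $S$ wires, then $8S(\log(4S)+1)^6\ge L^{1+\gamma}$.*

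Tomar states this under the hypothesis that Theorem 1.2 of [14] holds in dimension two. Our statements about disjointness inherit that hypothesis. Nothing else in this paper uses it.

**Theorem 6.** [15] *There are constants $\rho,c>0$ and a polynomial-time algorithm with an NP oracle that, on input $1^L$, outputs an $L\times L$ matrix over $\mathbb F_2$ with the following property. For infinitely many $L$, the matrix differs in at least $\rho L^2$ entries from every matrix of rank at most $2^{c\log L/\log\log L}$.*

## 3 Pseudorandom Networks from Quasi-Cyclic Codes

In this section we prove our main result. We first state it with concrete parameters.

**Theorem 7.** *Let $d\ge 2$, let $M_0$ be a power of $3$, and put $M_k=3^kM_0$. Choose $K\ge1$ with $M_K\ge B^{d-1}$, and put $M=M_{K+d-1}$. Suppose that $T\ge B$ and that $(M_k,t_k)$ is $T$-hard for each $1\le k\le K$, where $1\le t_k\le t$. Then there is a random function $F:[B]^d\to\mathbb F_2$ such that:*

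1. *$F$ is always an exclusive-or of at most $d(M_0+Kt)(3t)^{d-1}$ exact gates, whose weights and thresholds are integers in $[0,dM]$.*
2. *Circuits of size $T-(NM)^{O(1)}$ have advantage at most $3^dK/T$ between the truth table of $F$ and a uniform string.*

**Proof:** We work in the ring $R(M)$. For $0\le k\le K+d-1$, let $R_k$ be the subring generated by $X^{M/M_k}$. Then $R_k\cong R(M_k)$ and $R_k\subseteq R_{k+1}$. We regard $\chi_{M_k,t_k}$ as a distribution on $R_k$.

Let $\tau(V)$ denote the constant coefficient of $V$. Let $\pi_k(V)$ be $V$ with all monomials outside $R_k$ deleted. Such a monomial times a monomial of $R_k$ is never $1$, so
$$\tau(VP)=\tau(\pi_k(V)P)\qquad\text{for all }P\in R_k. \tag{1}$$

For $k\le K$, put $Y_k=X^{M/M_{k+d-1}}$. Every element of $R_{k+d-1}$ can be written uniquely as
$$\sum_{0\le i<3^{d-1}}Y_k^i\,r_i,\qquad r_i\in R_k. \tag{2}$$
We call the $r_i$ its *coordinates* over $R_k$.

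**The Construction:**

A *table* is a function from $[B]$ to $R(M)$. We use the following tables, with all random choices independent.

- For $1\le k\le K$, each entry $S_k(y)\in R_k$ is drawn from $\chi_{M_k,t_k}$.
- For $1\le i\le d-1$, we set $S_{K+i}(y)=Z^{yB^{i-1}}$, where $Z=X^{M/M_K}$.
- Each entry $E_0(y)$ is uniform in $R_{d-1}$.
- For $1\le k\le K$, each entry $E_k(y)\in R_{k+d-1}$ has its $3^{d-1}$ coordinates over $R_k$ drawn from $\chi_{M_k,t_k}$.

Thus $S_k$ takes values in $R_k$ for every $k$. Define
$$F(x)=\sum_{k=0}^{K}\tau\Big(E_k(x_k)\,S_{k+1}(x_{k+1})\cdots S_{k+d-1}(x_{k+d-1})\Big). \tag{3}$$
We refer to the summands as terms $0,\ldots,K$. Since subscripts of $x$ are read modulo $d$, each term reads every attribute exactly once.

**Counting Gates:**

Say that a table has *width* $w$ if it is a sum of $w$ tables of the form $y\mapsto c(y)X^{e(y)}$, where $c(y)\in\{0,1\}$ and $0\le e(y)<M$. Each $S_k$ has width at most $t$. The table $E_0$ has width $3^{d-1}M_0$, and every other $E_k$ has width at most $3^{d-1}t$.

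Expanding (3) therefore writes $F$ as a sum of at most $(M_0+Kt)(3t)^{d-1}$ functions of the form
$$\tau\Big(\prod_{j=0}^{d-1}c_j(x_j)X^{e_j(x_j)}\Big).$$
Such a function is $1$ exactly when every $c_j(x_j)$ is $1$ and $M$ divides $\sum_je_j(x_j)$.

Put $\alpha_j(y)=e_j(y)$ if $c_j(y)=1$, and $\alpha_j(y)=dM$ otherwise. The condition becomes
$$\sum_j\alpha_j(x_j)\in\{0,M,\ldots,(d-1)M\}.$$
This is an exclusive-or of $d$ exact gates, which proves part 1.

**The Hybrids:**

For $0\le k\le K$, let $D_k$ be the distribution of the function (3) after the following change. For each $1\le i\le k$, the entries of $S_i$ are made uniform in $R_i$ and the entries of $E_i$ are made uniform in $R_{i+d-1}$. All entries remain independent. So $D_0$ is the distribution of $F$.

We claim that $D_K$ is exactly uniform. Term $K$ at the point $x$ is the coefficient of $Z^{-v}$ in $E_K(x_K)$, where
$$v=\sum_{i=1}^{d-1}x_{K+i}B^{i-1}.$$
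We have $0\le v<B^{d-1}$, and $Z$ has order $M_K\ge B^{d-1}$. Hence distinct points $x$ read distinct bits of the table $E_K$. In $D_K$ these bits are uniform and independent, and no other term involves them. The claim follows.

It remains to compare $D_{k-1}$ with $D_k$, for a fixed $1\le k\le K$. Let $D'$ be obtained from $D_{k-1}$ by making $S_k$ uniform in $R_k$ while leaving $E_k$ sparse.

**Replacing the Sparse Generator:**

The table $S_k$ occurs once in each term $i$ with $\max(0,k-d+1)\le i\le k-1$, and it occurs nowhere else. In $D_{k-1}$, the table $E_i$ of each such term is uniform over $R_{i+d-1}$, a ring that contains $R_k$.

Let $u$ be a uniform unit of $R_k$. Replacing $S_k$ by $uS_k$ has the same effect on (3) as replacing each of these tables $E_i$ by $uE_i$. Multiplication by $u$ permutes $R_{i+d-1}$, so the distribution of the function does not change.

Now take an instance of the sparse generator problem over $R_k$. Use its $B$ ring elements as the table $S_k$, sample all other tables as in $D_{k-1}$, and compute the truth table of (3). If the instance is $(us_y)_y$, the result has distribution $D_{k-1}$. If the instance is uniform, the result has distribution $D'$.

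Computing the truth table from the tables takes a circuit of size $(NM)^{O(1)}$, and the other tables can be fixed by averaging. So circuits of the size stated in part 2 have advantage at most $1/T$ between $D_{k-1}$ and $D'$.

**Replacing the Noise:**

In $D'$, terms $k-1$ and $k$ are
$$\tau\big(E_{k-1}(x_{k-1})\,S_k(x_k)\,Q(x)\big)\qquad\text{and}\qquad\tau\big(E_k(x_k)\,Q(x)\,S_{k+d-1}(x_{k-1})\big).$$
Here $Q(x)=\prod_{i=k+1}^{k+d-2}S_i(x_i)$, which is $1$ when $d=2$. The important point is that $E_{k-1}$ and $S_{k+d-1}$ read the same attribute.

Choose $A$ uniformly from $R_{k+d-1}$, and replace each entry $E_{k-1}(y)$ by
$$E_{k-1}(y)+\pi_{k+d-2}\big(A\,S_{k+d-1}(y)\big).$$
The table $E_{k-1}$ is uniform over $R_{k+d-2}$ and independent of everything else, so the distribution of the function is still $D'$.

Since $S_k(x_k)Q(x)\in R_{k+d-2}$, equation (1) shows that this replacement adds
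$$\tau\big(A\,S_k(x_k)\,Q(x)\,S_{k+d-1}(x_{k-1})\big)$$
to the function. We absorb this summand into term $k$. It follows that $D'$ is also the distribution obtained by leaving $E_{k-1}$ alone and using, in place of $E_k$, the table
$$E_k^*(y)=A\,S_k(y)+E_k(y).$$

Write $a_i$ and $e_{i,y}$ for the coordinates (2) of $A$ and $E_k(y)$. Since $S_k(y)\in R_k$, coordinate $i$ of $E_k^*(y)$ is $a_iS_k(y)+e_{i,y}$. The $a_i$ and the entries $S_k(y)$ are uniform and independent in $R_k$. So, for each $i$,
$$\big(S_k(y),\ a_iS_k(y)+e_{i,y}\big)_{y\in[B]}$$
is an instance of the decoding problem over $R_k$.

We replace the $3^{d-1}$ coordinates of $E_k^*$ by uniform ones, one value of $i$ at a time. At each step the reduction receives $S_k$ and coordinate $i$ from its instance. Knowing $S_k$, it can sample the other coordinates and the other tables, and then compute the truth table. Each step therefore costs advantage at most $1/T$. After the last step $E_k^*$ is uniform and independent of the other tables, and the function has distribution $D_k$.

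Summing over $k$, the advantage between $D_0$ and $D_K$ is at most $K(1+3^{d-1})/T\le 3^dK/T$. $\square$

Theorem 1 now follows by choosing parameters.

**Proof of Theorem 1:** In both cases let $K$ be the least positive integer with $M_K\ge B^{d-1}$. Then $K\le n$ and $M_K\le 3\max(M_0,N)$. Each exact gate costs two threshold gates.

Under Assumption P, we may suppose that $\epsilon\le1$. Let $M_0$ be the least power of $3$ that is at least $N^{\epsilon/4}$, and let $t_k=\lceil M_k^{\epsilon/(4d)}\rceil$. Then we can take $t=O(N^{\epsilon/(4d)})$, and the number of gates is $O(nN^{\epsilon/2})\le N^\epsilon$ for large $n$. For every constant $c$ we have $N^c\le M_k^{4c/\epsilon}$. So Theorem 7 applies with $T=N^c$ for all large $n$. Since $M=O(N)$ and $c$ is arbitrary, $F$ is pseudorandom.

Under Assumption E, let every $t_k$ equal $t=\lceil n^{2/\eta}\rceil$, and let $M_0$ be the least power of $3$ that is at least $t^2$. For large $n$ and $k\le K$ we have $t^2\le M_k\le 2^{n^2}\le2^{t^\eta}$. So Theorem 7 applies with $T=2^{n^2}$. Since $d\le n$, both $M$ and $3^dK$ are $2^{O(n)}$, and $F$ is pseudorandom. The number of gates is $n^{O(d)}$.

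In both cases the weights are at most $dM=2^{O(n)}$. $\square$

## 4 Lower Bounds without Learning Algorithms

We first check that the lower bounds of Section 2.3 apply to parity networks. Let $d$ be even. View a function on $n$ bits as a matrix whose rows are indexed by the first $n/2$ bits and whose columns are indexed by the rest. A threshold gate then becomes a *comparison matrix*: its entry $(i,j)$ is $1$ exactly when $p_i\ge q_j$, for some reals $p_i$ and $q_j$. The next lemma is standard; compare [13, Section 6] and [29].

**Lemma 1.** *Every $L\times L$ comparison matrix has a depth-two linear circuit with at most $2L(\log L+1)$ wires. For every integer $r\ge1$, it differs from some matrix of rank at most $r$ in at most $L\lceil L/r\rceil$ entries.*

**Proof:** Sort the rows by decreasing $p_i$. The ones in each column now form a prefix of the rows. Each prefix is a disjoint union of dyadic intervals, at most one of each length. For each dyadic interval, take the rectangle formed by its rows and the columns that use it. These rectangles partition the ones of the matrix. There are at most $\log L+1$ lengths, and for each length every row and every column lies in at most one rectangle. This proves the first statement.

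For the second, cut the sorted rows into at most $r$ consecutive groups of size at most $\lceil L/r\rceil$. Replace each row by the first row of its group. The result has rank at most $r$, and each column changes within at most one group. $\square$

**Lemma 2.** *Let $d$ be even, and allow arbitrary real weights.*

1. *For large $n$, every parity network for set disjointness has more than $2^{n/50}$ gates.*
2. *Some $g\in\mathsf{E}^{\mathsf{NP}}$ requires parity networks with $2^{\Omega(n/\log n)}$ gates for infinitely many even squares $n$.*

**Proof:** For part 1, let $L=2^{n/2}$. By Lemma 1, a network with $s$ gates gives a depth-two linear circuit with at most $sL(n+2)$ wires. If $s\le 2^{n/50}$, Theorem 5 gives $2^{n/50}n^{O(1)}\ge 2^{\gamma n/2}$. This is false for large $n$, because $\gamma/2>1/50$.

For part 2, let $m=\lfloor n/4\rfloor$. The function $g$ reads $m$-bit numbers $L$ and $i$ from the first half of its input, and an $m$-bit number $j$ from the second half. It outputs entry $(i,j)$ of the $L\times L$ matrix of Theorem 6, or $0$ if there is no such entry. Then $g\in\mathsf E^{\mathsf{NP}}$.

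Take a large $L$ for which Theorem 6 guarantees rigidity, and an even square $n=\Theta(\log L)$ with $2^m>L$. A network for $g$ with $s$ gates expresses the rigid matrix as a sum of $s$ comparison matrices. We may suppose that $s\le\rho L/2$, as otherwise we are done.

Apply Lemma 1 to each summand with $r=\lceil 4s/\rho\rceil$. This changes at most $sL(L/r+1)<\rho L^2$ entries and leaves a matrix of rank at most $sr=O(s^2)$. By Theorem 6, $s\ge2^{\Omega(n/\log n)}$. $\square$

Next we record the usual consequences of pseudorandomness [7; 23], with the parameters we need.

**Lemma 3.** *If a class $C$ contains the support of a pseudorandom distribution, then statements 1–3 of Theorem 2 hold for $C$.*

**Proof:** A useful natural property accepts a uniform truth table with probability at least $N^{-O(1)}$. For infinitely many $n$ it accepts no member of $C$. This contradicts pseudorandomness.

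Suppose we have a learner as in statement 2. Given a truth table, run the learner on it, and reject if the learner exceeds its time or query bound. Otherwise accept if its hypothesis has at most $N/8$ errors. Each member of $C$ is accepted with probability at least $1/2$. For a uniform function, the values at the unqueried points are independent of the hypothesis, and there are at least $N/2$ such points. By Hoeffding's inequality, we accept with probability at most $e^{-N/16}$.

Suppose we have a learner as in statement 3. Run it with the same cutoffs, answering each equivalence query with the least counterexample if there is one. Accept if its output is correct. Each query has at most $N+1$ possible answers. So for fixed coins the learner has at most $(N+1)^{N/(2n+2)}\le 2^{N/2}$ possible outputs. A uniform function is therefore accepted with probability at most $2^{-N/2}$, while each member of $C$ is accepted with probability at least $1/2$.

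Both tests run in time $N^{O(1)}$, and their coins can be fixed by averaging. $\square$

**Proof of Theorem 2:** A network with $s$ gates and $O(n)$-bit weights has description length $O(sdBn)$.

In case (a), Theorem 1 gives pseudorandom networks with $s\le2^{\epsilon n/2}$, and $B\le 2^{\epsilon n/4}$. In case (b), it gives $s=n^{O(\sqrt n)}$, and $B=2^{\sqrt n}$. In both cases the networks lie in $C$ for large $n$, so Lemma 3 applies.

By Lemma 2, disjointness is not in $C$. In case (b), the function $g\in\mathsf E^{\mathsf{NP}}$ is not in $C$ either. $\square$

We turn to ordinary halfspaces. A learner may now query strings that are not one-hot encodings. We make such queries useless by arranging for every exact gate to vanish on them.

**Proof of Theorem 3:** Suppose that a learner achieves error $\epsilon$ in time $(\sigma/\epsilon)^k$ on targets of description length at most $\sigma$, where $k\ge1$ is an integer. Fix $d=3k+1$. By Theorem 1 and its proof, there is a pseudorandom $F$ on $[B]^d$ that is an exclusive-or of at most $N^{1/d}=B$ exact gates, with weights of $O(\log B)$ bits.

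Introduce Boolean variables $z_{j,y}$ for $0\le j<d$ and $y\in[B]$. Call $z$ *valid* if it is the one-hot encoding of a point of $[B]^d$. For an exact gate with weights $\alpha_j$ and threshold $\theta$, consider the integer affine forms
$$\ell_j(z)=\sum_yz_{j,y}-1\quad(0\le j<d),\qquad \ell_d(z)=\sum_{j,y}\alpha_j(y)z_{j,y}-\theta .$$
Choose an integer $W=B^{O(1)}$ that exceeds $|\ell_j(z)|$ for all $j$ and all Boolean $z$. Reducing modulo $W$ repeatedly shows that $\sum_{j=0}^dW^j\ell_j(z)=0$ if and only if every $\ell_j(z)$ is zero. This single equation is an exclusive-or of two halfspaces.

Doing this for every gate gives a parity of halfspaces $F^*$ that agrees with $F$ on valid inputs and is $0$ elsewhere. Its description length is $O(B^2\log B)$, which is at most $B^3$ for large $B$.

Set each $z_{j,y}$ to $1$ independently with probability $1/B$. Then $z$ is valid with probability $(1-1/B)^{(B-1)d}\ge e^{-d}$, and all valid inputs are equally likely.

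Run the learner on $F^*$ under this distribution with $\epsilon=e^{-d}/8$. Each example and each membership query costs at most one query to $F$. The running time is at most $(8e^dB^3)^k\le N/2$ for large $B$. On valid inputs, a successful hypothesis has error at most $1/8$. So we have learned $F$ to error $1/8$ with at most $N/2$ queries, contradicting Lemma 3.

Finally, a polynomial-time exact learner gives a polynomial-time PAC learner with membership queries [24], so it too is impossible. $\square$

## 5 Pseudorandom Linear Circuits from Unstructured Codes

We needed a commutative ring in order to multiply the contributions of $d$ attributes. For $d=2$, an inner product does the same job.

The *sparse LPN* problem is to distinguish $(S,\ Sa+e)$ from $(S,\ r)$. Here $S$ is a $B\times M$ matrix whose rows are the coefficient vectors of independent samples from $\chi_{M,t}$. The vectors $a\in\mathbb F_2^M$ and $r\in\mathbb F_2^B$ are uniform, and each bit of $e$ is $1$ independently with probability $t/M$. No ring structure is involved. The problem goes back to Alekhnovich [30]. A version with growing row weight and inverse-polynomial noise is used in [31].

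The analogues of Assumptions P and E are obtained by defining $T$-hardness with this one problem in place of the two in Section 2.2.

**Proof of Theorem 4:** Let $d=2$, so that $N=B^2$. Choose $M_k$, $t_k$, $t$ and $K$ as in the proof of Theorem 1, using $\epsilon/2$ in place of $\epsilon$. Choose the following matrices independently, each with $B$ rows.

- For $1\le k\le K$, the matrix $S_k$ has $M_k$ columns and rows drawn from $\chi_{M_k,t_k}$.
- The matrix $S_{K+1}$ has $M_{K+1}\ge B$ columns, and its rows are fixed distinct unit vectors.
- The matrix $E_0$ has $M_1$ columns and is uniform.
- For $1\le k\le K$, the matrix $E_k$ has $M_{k+1}$ columns, and each entry is $1$ independently with probability $t_k/M_k$.

Write $S(y)$ for row $y$ of a matrix $S$, and define
$$F(x_0,x_1)=\sum_{k=0}^K\big\langle E_k(x_k),\,S_{k+1}(x_{k+1})\big\rangle .$$
As a matrix, term $k$ is $E_kS_{k+1}^{\mathsf T}$ or its transpose. So $F$ has a depth-two linear circuit with one wire for each nonzero entry of the matrices above.

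For $k\ge1$, the matrix $E_k$ has $3t_kB$ nonzero entries in expectation. By a Chernoff bound, it has more than $6t_kB$ with probability at most $e^{-B}$. If this happens for some $k$, we output the zero matrix instead. This changes the distribution by at most $Ke^{-B}$. The number of wires is now always at most $B(M_1+1+7Kt)$. For large $B$ this is at most $B^{1+\epsilon}$ under the first assumption, and it is $B(\log B)^{O(1)}$ under the second.

For pseudorandomness, let $D_k$ be the distribution of $F$ when $E_0,\ldots,E_k$ are uniform. In $D_K$, distinct inputs read distinct entries of $E_K$, so $D_K$ is uniform.

In $D_{k-1}$, choose a uniform $M_k\times M_{k+1}$ matrix $A$ and add $A\,S_{k+1}(y)$ to each row $E_{k-1}(y)$, treating rows as column vectors. The distribution does not change. Since $x_{k-1}=x_{k+1}$, the effect on $F$ is the same as replacing $E_k$ by $S_kA+E_k$.

Given $S_k$, the columns of $S_kA+E_k$ are independent sparse LPN instances. We replace them by uniform columns one at a time. The reduction knows $S_k$, so it can compute the rest of $F$. This takes us to $D_k$ at a cost in advantage of at most $M_{k+1}/T$. The total advantage is at most $KM_{K+1}/T+Ke^{-B}$, and $T$ may be any fixed power of $N$. $\square$

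**Conclusions and Open Problems.** Fortnow and Klivans suggested designing learning algorithms as a route to new lower bounds. Under the assumptions above, there are explicit exponential lower bounds that this route cannot reach, already for networks with one hidden layer.

It would be interesting to remove the one-hot encoding from Theorem 1. A natural candidate is a parity of polynomially many random tests $\langle w,x\rangle\equiv c\pmod{3^k}$, with $k$ ranging over all scales. Our reduction does not apply to it, since with one-bit attributes the bound of Theorem 7 exceeds $2^n$. We also do not know whether the decoding problem alone suffices for Theorem 1. Finally, it remains open whether thresholds of thresholds, with large weights in both layers, can be learned with membership queries under the uniform distribution.
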